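# Online Facility Location under Independent Arrival Times

Claude

*Autonomous unpublished manuscript*

## Abstract

The competitive ratio of online metric facility location is constant when the demands arrive in uniformly random order, and $\Theta(\log n/\log\log n)$ when an adversary orders them. We determine the optimal ratio, up to an absolute constant factor, for *every* order generated by independent arrival times, where each demand has its own continuous distribution. The ratio is $\Theta(K)$ for an explicit parameter $K$ of the distributions. A single algorithm attains it, even with nonuniform facility costs, provided that each demand reports the quantile of its arrival time. We also find the price of lacking this information. For uniform costs, Meyerson's original algorithm is $O(K^2\log\log n)$-competitive. For $5\le K\le(\ln n)^{1/3}$, no algorithm that is told neither the distributions nor the quantiles has an asymptotically better guarantee in terms of $K$ and $n$.

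## 1. Introduction

The demands on a growing system seldom appear in the worst possible order, but they are seldom perfectly shuffled either. Suppose we install servers for customers as they sign up. Each customer acts independently, yet some kinds of customer tend to join in the first month and others in the third year. The early customers are then a biased sample, and servers placed for them may be of little use later.

For a second example, suppose we cluster web pages as a crawler finds them. A popular page is discovered at a much higher rate than an obscure one, and popularity is related to content. We would like to know how much such a bias must cost us, and what to do about it.

Both tasks are instances of *online facility location*, introduced by Meyerson [12]. Demands arrive in a metric space, and each must be connected at once to an open facility. We pay for opening facilities and for the connection distances. Meyerson gave algorithms that are constant-competitive in uniformly random order, and showed that this is impossible in adversarial order. Fotakis [3] proved that the adversarial ratio is $\Theta(\log n/\log\log n)$. For random order and uniform costs, Kaplan, Naori and Raz [9] obtained ratio $3$. When $n$ is known, Huang and Jiang [8] obtained $2.42$, and Peng and Tang [13] obtained $4.27$ for nonuniform costs.

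These results leave open which property of the order is responsible for the difference. We answer this question for independent arrival times. Each demand draws its time from its own continuous distribution. An adversary who knows the distributions, but not the draws, chooses the locations. Identical distributions give the uniformly random order, and distributions on disjoint intervals give any fixed order.

We show that there is only one obstacle, which we call a *ladder*. Informally, a ladder of height $h$ is a sequence of $h$ groups of demands. Each group delivers $h$ times the entire population of the previous group before the later groups have really begun to arrive. Let $K$ be the greatest height of a ladder. In sections 2 and 3 we give $O(K)$-competitive algorithms for uniform and nonuniform costs. In section 4 we show that, for every choice of distributions, every algorithm has ratio $\Omega(K)$. This holds on the line, and even if all arrival times are announced in advance. In particular, a constant ratio is possible exactly when ladders have bounded height.

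Our algorithm does not know $n$ or $K$. Besides its location, each arriving demand supplies one number: the probability that it would have arrived this early. We toss Meyerson's coin to decide *when* to open a facility. We then place the facility at the nearby demand for which this probability is smallest. For every collection of distributions, this one rule is within a constant factor of the best algorithm designed for that collection.

In section 5 we remove the extra information. For uniform costs, Meyerson's unmodified algorithm is $O(K^2\log\log n)$-competitive. So it is $O(\log\log n)$-competitive whenever any algorithm is constant-competitive. For $5\le K\le(\ln n)^{1/3}$ we prove a matching lower bound against all algorithms that see only identities, locations and times.

In section 6 we compute $K$ in several models. For exponential arrival times with rates in $[1,\beta]$, revealed on arrival, the worst-case optimal ratio is $\Theta(\sqrt{\log\beta/\log\log\beta})$. For adversarial scheduled times in $[0,1]$, revealed on arrival and perturbed by Gaussian noise of small deviation $\sigma$, it is $\Theta(\sigma^{-2/3}\log^{-1/3}(1/\sigma))$.

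Nonuniform orders were studied for secretary problems by Kesselheim, Kleinberg and Niazadeh [10]; see also the survey of Gupta and Singla [5]. For facility location, earlier work treats particular intermediate models. These include adversaries with a bounded buffer [11], partly adversarial orders [9], an advance sample [1, 6], and randomly ordered batches [4]. To our knowledge, the optimal ratio had not been determined separately for each member of a general family of order distributions. Our results do not cover dependent arrival times, so they do not subsume [4] or [11]. We make no attempt to compete with the constants of [8, 9, 13].

Several ingredients come from elsewhere. The opening coin and the comparison between good and bad demands are Meyerson's. The nested lower bound instance and the use of isolated groups of optimal centers follow Fotakis [3]. Huang and Jiang [8] showed that arrival times are useful to the algorithm in uniformly random order. Our reading of a small quantile as evidence of a large population is in the spirit of inverse-probability weighting [7] and of Cohen's least-rank size estimates [2].

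## 2. Uniform Facility Costs

There are $n$ demands. Demand $j$ arrives at time $T_j$. These times are independent, with continuous distribution functions $F_j$. For a set $A$ of demands, let
$$F_A(t)=\sum_{j\in A}F_j(t),$$
the expected number of its members that arrive by time $t$.

The adversary chooses the metric space, the costs and the locations before the times are drawn. When a demand arrives we may open facilities, and we must then connect the demand to an open facility. Neither action can be undone. As in [3, 9], a new facility need not be at the arriving demand. An algorithm has ratio $R$ for $F_1,\dots,F_n$ if its expected cost is at most $R$ times the offline optimum for every choice of the adversary. In this section a facility costs $f$ everywhere. All hidden constants in the paper are absolute.

On arrival, demand $j$ reveals its location and its *quantile* $V_j=F_j(T_j)$. The quantiles are independent and uniform on $[0,1]$. Up to a null event, $T_j\le t$ is equivalent to $V_j\le F_j(t)$. Thus
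$$\Pr[T_j\le t,\ V_j\le v]=\min(F_j(t),v).\tag{1}$$
We ignore null events, such as ties, throughout.

A *ladder* of height $h$ consists of a number $\lambda\ge1$, disjoint sets of demands $A_1,\dots,A_h$, and times $t_1<\dots<t_h\le\infty$. With the convention $|A_0|=\lambda$, we require
$$F_{A_i}(t_i)\ge h\,|A_{i-1}|\qquad(1\le i\le h),\tag{L1}$$
$$F_{A_{i+1}\cup\dots\cup A_h}(t_i)\le\lambda\qquad(1\le i<h).\tag{L2}$$
We call $\lambda$ the *unit*; the reader may think of $\lambda=1$. Condition (L1) implies $|A_i|\ge h|A_{i-1}|$. Let $K\ge1$ be the greatest height of a ladder.

The algorithm is as follows. When demand $u$ arrives, let $\delta_u$ be the smaller of $f$ and the distance from $u$ to the nearest open facility. We draw an independent coin $U_u$, uniform on $[0,1]$, and say that $u$ *fires* if $U_u\le\delta_u/f$. If $u$ fires, we consider the demands that have arrived within distance $\delta_u/20$ of $u$, including $u$ itself. The one with the least quantile is the *winner* $w(u)$, and we open a facility at its location. In either case we connect $u$ to the nearest open facility.

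Intuitively, if one of the demands seen in a region has quantile $v$, then the region probably holds at least about $1/v$ demands in all. The winner behaves like a random member of this population, most of which may still be absent. A facility at the winner should therefore remain adequate for about $K/v$ further arrivals. If the region outgrows its facility in this way many times, then the successive populations form a tall ladder.

The first two lemmas make this precise without reference to the metric. We begin by cutting time into a few rounds.

**Lemma 2.1** *Let $S$ be a set of demands and let $\lambda\ge2(K+1)$. There are an integer $0\le m\le K+1$, times $t_1<\dots<t_{m+1}=\infty$, sets $S=R_1\supseteq\dots\supseteq R_{m+1}$, and numbers $N_0=1$ and $N_i\ge\lambda N_{i-1}$ with the following properties.*

*(a) $F_S(t_{i+1})\le2\lambda N_i$ for $0\le i\le m$, and $|S\setminus R_i|\le N_i$ for $1\le i\le m$.*

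*(b) $\sum_{j\in R_i}\min(F_j(t_i),v)\ge N_iv$ for $1\le i\le m$ and $0\le v\le\lambda/N_i$.*

*(c) $\sum_{i\le m:\,j\in R_i}\min(N_iF_j(t_{i+1}),1)\le4$ for every $j\in S$.*

**Proof:** Suppose $R_i$ and $N_{i-1}$ have been defined. If $|R_i|\le\lambda N_{i-1}$, we stop with $m=i-1$ and $t_i=\infty$. Otherwise we choose $t_i$ with $F_{R_i}(t_i)=\lambda N_{i-1}$.

The function $G(v)=\sum_{j\in R_i}\min(F_j(t_i),v)$ is continuous and concave, with $G(0)=0$ and $G(1)=\lambda N_{i-1}$. Choose $v_i\in(0,1]$ with $G(v_i)=\lambda$, and put $N_i=\lambda/v_i$. Concavity gives (b). It also gives $\lambda\ge v_iG(1)$, that is, $N_i\ge\lambda N_{i-1}$.

Let $A_i=\{j\in R_i:F_j(t_i)\ge v_i\}$ and $R_{i+1}=R_i\setminus A_i$. From $G(v_i)=\lambda$ we get $|A_i|\le N_i$ and $F_{R_{i+1}}(t_i)\le\lambda$. In particular $t_{i+1}>t_i$. For $i\ge2$,
$$F_{A_i}(t_i)\ge\lambda(N_{i-1}-1)\ge\tfrac{\lambda}{2}N_{i-1}\ge(K+1)\max(\lambda,|A_{i-1}|).$$
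If $m\ge K+2$, then $A_2,\dots,A_{K+2}$ would be a ladder of height $K+1$ with unit $\lambda$. Hence $m\le K+1$.

For (a), we have $|S\setminus R_i|\le N_1+\dots+N_{i-1}\le N_i$. Also $F_S(t_{i+1})\le\lambda N_i+N_1+\dots+N_i\le2\lambda N_i$.

For (c), let $l\le m$ be the last index with $j\in R_l$. The terms $i=l-1$ and $i=l$ contribute at most $2$. For $i\le l-2$ we have $F_j(t_{i+1})\le F_j(t_{l-1})<v_{l-1}\le1/N_{l-2}$. These terms therefore contribute at most $\sum_{i\le l-2}N_i/N_{l-2}\le2$. ■

**Lemma 2.2** *Fix a set $S$ of demands and numbers $a_j\ge0$ for $j\in S$. Let $\mathcal E\subseteq S$ be a random set, and let $w:\mathcal E\to S$ be a random injection with $T_{w(u)}\le T_u$. Suppose that for all $u,u'\in\mathcal E$ and $j\in S$,*
$$T_j\le T_u<T_{u'}\ \text{ and }\ V_j\le V_{w(u)}\quad\Longrightarrow\quad U_{u'}\le a_j.\tag{2}$$
*Then $E|\mathcal E|=O(K)\,(1+\sum_{j\in S}a_j)$.*

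**Proof:** Let $\lambda_0=2(K+1)$, and apply lemma 2.1 for each $\lambda\in\{\lambda_0,2\lambda_0,4\lambda_0,\dots\}$. Say that $\lambda$ *succeeds* if, for every $i\le m$, some member of $R_i$ arrives by $t_i$ with quantile at most $\lambda/N_i$. Any $\lambda\ge|S|$ succeeds, because then $m=0$. Let $\Lambda$ be the least value that succeeds.

Condition on the arrival times of at most two demands. By (1), (b) and independence, for $v\le\lambda/N_i$,
$$\Pr[\text{no member of }R_i\text{ arrives by }t_i\text{ with quantile below }v]\le e^{2-N_iv}.\tag{3}$$
So, under the same conditioning, $\lambda$ fails with probability at most $(K+1)e^{2-\lambda}$. It follows that $\Pr[\Lambda=\lambda]\le q_\lambda$, where $q_{\lambda_0}=1$ and $q_\lambda=\min(1,\lambda e^{2-\lambda/2})$ for $\lambda>\lambda_0$.

Fix $\lambda$. Round $i$ is the time interval $(t_i,t_{i+1}]$. Call $j\in S$ a *contender* in round $i$ if $T_j\le t_{i+1}$, $V_j\le\lambda/N_i$, and no member of $R_i$ with a smaller quantile arrives by $t_i$.

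Suppose $\lambda$ succeeds. Let $x$ have the least quantile among the members of $R_i$ that arrive by $t_i$. Then $x$ is a contender. Take any $u\in\mathcal E$ arriving in round $i$. Either $V_x\le V_{w(u)}$, or $w(u)$ is itself a contender. Hence, unless $w(u)$ is a contender outside $R_i$, some contender $j\in R_i$ satisfies $T_j\le T_u$ and $V_j\le V_{w(u)}$. By (2), every later $u'\in\mathcal E$ then has $U_{u'}\le a_j$.

Since $w$ is injective, round $i$ contains at most $1+B_i+P_i$ members of $\mathcal E$. Here $B_i$ is the number of contenders outside $R_i$. The term $P_i$ counts pairs $(j,u')$ in which $j\in R_i$ is a contender, $u'\in S\setminus\{j\}$, $T_{u'}\le t_{i+1}$ and $U_{u'}\le a_j$.

The probability that two events both occur is at most the geometric mean of their probabilities. We apply this to (3) and the event $\Lambda=\lambda$, and integrate over $V_j=v$. For any $u'\ne j$,
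$$\Pr[\Lambda=\lambda,\ j\text{ is a contender}\mid T_{u'}]\le\sqrt{q_\lambda}\int_0^{F_j(t_{i+1})}e^{1-N_iv/2}\,dv\le\frac{2e\sqrt{q_\lambda}}{N_i}\min(N_iF_j(t_{i+1}),1).$$
By (a), $E[B_i;\Lambda=\lambda]\le2e\sqrt{q_\lambda}$. The coins are independent of the times, so (a) and (c) give
$$\sum_iE[P_i;\Lambda=\lambda]\le16e\,\lambda\sqrt{q_\lambda}\sum_ja_j.$$
The demands arriving by $t_1$ contribute at most $q_\lambda F_S(t_1)\le2\lambda q_\lambda$. Since $m\le\lambda$, we obtain
$$E[\,|\mathcal E|;\Lambda=\lambda]=O(\lambda\sqrt{q_\lambda})\Big(1+\sum_ja_j\Big).$$
Finally, $\sum_\lambda\lambda\sqrt{q_\lambda}=\lambda_0+O(1)$. ■

We now turn to the metric. Let $Z$ be the set of optimal facilities, which we call *centers*. Let $c(j)$ be a fixed nearest center to demand $j$, and let $d_j^*=d(j,c(j))$. Put $\varepsilon=1/400$. Call $u$ *good* if $d_u^*\le\varepsilon\delta_u$, and *bad* otherwise.

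The winner of a firing may belong to a different center from the demand that fired. We therefore group nearby centers together, after discarding the firings for which the grouping is ambiguous. Let $Z'\subseteq Z$. A good firing $u$ with $c(u)\in Z'$ is *crowded in $Z'$* if some point of $Z'$ has its distance from $c(u)$ in $(\varepsilon\delta_u,\delta_u]$.

The next lemma uses only two facts about the algorithm. No open facility is closer than $\delta_u$ to $u$ when it arrives, and a firing opens a facility within $0.3\,\delta_u$ of $u$.

**Lemma 2.3** *At most $26|Z'|$ good firings are crowded in $Z'$.*

**Proof:** Let $P(r)$ be the largest size of a subset of $Z'$ whose pairwise distances exceed $r$. Fix a power of two $s$, and consider the crowded firings with $s\le\delta_u<2s$. Any two are at least $0.4s$ apart, by the two facts above. Their centers are therefore more than $s/3$ apart. Each such center has a *partner* in $Z'$ at distance in $(\varepsilon s,2s)$.

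Let $Q$ attain $P(8s)$, and let $r=s/1024$. The centers farther than $r$ from $Q$ can all be added to $Q$ while keeping pairwise distances above $r$. So there are at most $P(r)-P(8s)$ of them.

Each remaining center is within $r$ of its own point $q\in Q$. Its partner is at distance more than $\varepsilon s-r>r$ and less than $3s$ from $q$. These partners are distinct, and they too can all be added to $Q$ while keeping pairwise distances above $r$.

Thus there are at most $2(P(s/1024)-P(8s))$ crowded firings at scale $s$. Summing over $s$ gives at most $2\cdot13\,|Z'|$. ■

For nonempty $Y\subseteq Z'$, let $\mathrm{gap}(Y)$ be the distance from $Y$ to $Z'\setminus Y$, taken to be infinite if $Y=Z'$. Call $Y$ *isolated* if $\mathrm{diam}(Y)<\mathrm{gap}(Y)$. Two isolated sets are nested or disjoint, since otherwise the gap of each would be at most the diameter of the other. Hence there are fewer than $2|Z'|$ isolated sets.

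Suppose a good firing $u$ with $c(u)\in Z'$ is not crowded. Its *group* is the set $Y$ of points of $Z'$ within $\varepsilon\delta_u$ of $c(u)$. Then
$$d(u,c)\le2\varepsilon\delta_u\ \text{ for all }c\in Y,\qquad\mathrm{diam}(Y)\le2\varepsilon\delta_u,\qquad\mathrm{gap}(Y)>(1-\varepsilon)\delta_u.\tag{4}$$
In particular, $Y$ is isolated.

**Theorem 2.1** *For uniform facility costs, the algorithm is $O(K)$-competitive.*

**Proof:** Demand $u$ pays at most $\delta_u$ for service, and in expectation $\delta_u$ for opening. The bad demands have $\sum\delta_u\le400\sum_jd_j^*$. For the good demands, $E\sum\delta_u$ is $f$ times the expected number of good firings. By lemma 2.3 with $Z'=Z$, it remains to count the good firings that are not crowded.

Fix an isolated set $Y$, and let $\mathcal E$ be the set of firings with group $Y$. Let
$$S=\{j:c(j)\in Y,\ d_j^*<\mathrm{gap}(Y)\}.$$
For $j\in S$, put $a_j=2d_j^*/f$ if $d_j^*>\mathrm{diam}(Y)$, and $a_j=0$ otherwise. We verify the hypotheses of lemma 2.2.

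Take $u\in\mathcal E$ and write $w=w(u)$. Since $d(u,w)\le20\varepsilon\delta_u$, we have $d_w^*\le21\varepsilon\delta_u$. So $c(w)$ is within $42\varepsilon\delta_u$ of $c(u)$. It lies in $Y$ because $u$ is not crowded. By (4), both $u$ and $w$ are in $S$. A demand cannot win twice, since its first win opens a facility at its location.

Now let $j\in S$ have $T_j\le T_u$ and $V_j\le V_w$. Either $j=w$, or $d(j,u)>20\varepsilon\delta_u$. In the second case (4) gives $d_j^*>18\varepsilon\delta_u$. In both cases
$$d_j^*\ge\tfrac67d_w^*.\tag{5}$$
If $u'\in\mathcal E$ arrives after $u$, then $\delta_{u'}\le d(u',w)\le2\varepsilon\delta_{u'}+d_w^*$. Together with (5) this yields $d_j^*>\delta_{u'}/2>\mathrm{diam}(Y)$. Hence $U_{u'}\le\delta_{u'}/f\le a_j$, which is (2).

A demand $j$ has $a_j>0$ for at most one set $Y$, namely the set of centers within $d_j^*$ of $c(j)$. Summing lemma 2.2 over the isolated sets bounds the expected number of these firings by $O(K)(|Z|+\sum_jd_j^*/f)$. Multiplying by $f$ proves the theorem. ■

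## 3. Nonuniform Facility Costs

We are now given in advance a finite set of sites, where site $y$ costs $f_y>0$ to open. The winner is chosen as before. What changes is that each firing comes with a price, and we open the site nearest the winner that this price can buy.

When $u$ arrives, let $\delta_u$ be the smaller of $\min_y\max(f_y,5d(u,y))$ and the distance to the nearest open facility. The *price* is
$$\psi_u=\max\big(\delta_u,\ \min\{f_y:d(u,y)\le\delta_u/5\}\big),$$
where an empty minimum is infinite. Demand $u$ fires if $U_u\le\delta_u/\psi_u$. The *class* of the firing is the integer $i$ with $2^{i-1}<\psi_u\le2^i$. We find the winner $w(u)$ within distance $\delta_u/20$, and open the site nearest to $w(u)$ among those of cost at most $2^i$. Whether or not $u$ fires, it is connected to the nearest open facility.

The opened site is within $\delta_u/4$ of the winner, and so within $0.3\,\delta_u$ of $u$. Thus lemma 2.3 still applies. Good and bad demands are defined as in section 2.

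Let $\Delta_i(x)$ be the distance from $x$ to the nearest site of cost at most $2^i$. Let $Z_i$ be the set of centers that cost more than $2^{i-1}$, and put
$$J_i=\{j:\Delta_i(c(j))<d_j^*<\Delta_{i-1}(c(j))\}.$$
The sets $J_i$ are disjoint.

**Lemma 3.1** *The expected number of good firings of class $i$ is $O(K)\big(|Z_i|+2^{-i}\sum_{j\in J_i}d_j^*\big)$.*

**Proof:** Let $u$ be such a firing, and let $y$ be a site with $d(u,y)<\delta_u/5$. Since $\delta_u\le\max(f_y,5d(u,y))$, we have $f_y\ge\delta_u$, and hence $f_y\ge\psi_u>2^{i-1}$. It follows that
$$\Delta_i(u)\le80\varepsilon\delta_u\le\Delta_{i-1}(u).\tag{6}$$
In particular $c(u)\in Z_i$. We take $Z'=Z_i$ in the definitions of section 2. At most $26|Z_i|$ of the firings are crowded.

Fix an isolated $Y\subseteq Z_i$, and let $\mathcal E$ be the set of good firings of class $i$ with group $Y$. Let
$$S=\{j:c(j)\in Y,\ d_j^*<\mathrm{gap}(Y),\ d_j^*<\Delta_{i-1}(c(j))\}.$$
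For $j\in S$, put $a_j=6d_j^*/2^i$ if $j\in J_i$ and $d_j^*>\mathrm{diam}(Y)$, and $a_j=0$ otherwise. By (4) and (6), every $u\in\mathcal E$ and $c\in Y$ satisfy
$$\Delta_i(c)\le82\varepsilon\delta_u,\qquad\Delta_{i-1}(c)\ge78\varepsilon\delta_u.\tag{7}$$

Take $u\in\mathcal E$ with winner $w$. As before, $d_w^*\le21\varepsilon\delta_u$, so $c(w)$ is within $41\varepsilon\delta_u$ of $u$. It lies in $Z_i$ by (6), and then in $Y$ because $u$ is not crowded. By (4) and (7), both $u$ and $w$ are in $S$.

Let $y$ be the site opened by $u$, and let $u'\in\mathcal E$ arrive later. Applying (7) to $u'$ gives $d(w,y)=\Delta_i(w)\le d_w^*+82\varepsilon\delta_{u'}$. Therefore
$$\delta_{u'}\le d(u',y)\le d(u',c(w))+d_w^*+d(w,y)\le84\varepsilon\delta_{u'}+2d_w^*.$$
So $d_w^*\ge158\varepsilon\delta_{u'}$. Since $d^*_{w(u')}\le21\varepsilon\delta_{u'}$, the two winners are distinct.

If $j\in S$ has $T_j\le T_u$ and $V_j\le V_w$, then (5) holds for the same reason as before. Thus $d_j^*\ge135\varepsilon\delta_{u'}$. This exceeds $\mathrm{diam}(Y)$, $\Delta_i(c(j))$ and $\delta_{u'}/3$. Hence $j\in J_i$ and $U_{u'}\le\delta_{u'}/2^{i-1}\le a_j$.

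Lemma 2.2 now applies. Each demand has $a_j>0$ for at most one $Y$, and summing over the isolated sets proves the claim. ■

**Theorem 3.1** *For arbitrary positive facility costs, the algorithm is $O(K)$-competitive.*

**Proof:** If $\delta_u$ is less than the distance to the nearest open facility, then $\psi_u=\delta_u$ and $u$ fires with certainty. So $u$ always pays at most $\delta_u$ for service. Its expected opening cost is at most $2\delta_u$.

The bad demands again have $\sum\delta_u\le400\sum_jd_j^*$. A good demand has a finite price. So for the good demands, $E\sum\delta_u$ equals the expected total price of the good firings. By lemma 3.1 this is at most
$$O(K)\sum_i\Big(2^i|Z_i|+\sum_{j\in J_i}d_j^*\Big)\le O(K)\Big(4\sum_{c\in Z}f_c+\sum_jd_j^*\Big).\qquad■$$

## 4. Adversarial Placement of Demands

We now show that every ladder can be turned into a hard instance. We work on the real line with $f=1$, and let the algorithm open facilities anywhere.

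Take numbers $x_1\ge16$ and $x_{i+1}\ge6x_i$ for $1\le i\le h$, and put $r_i=1/x_i$. For a sign vector $z\in\{-1,1\}^{h+1}$, define $p_i(z)=\sum_{l\le i}2z_lr_l$. For $l>i$ we have
$$|p_l(z)-p_i(z)|\le3r_{i+1}.\tag{8}$$
Note that $3r_{i+1}\le r_i/2$. The following lemma is a form of the argument in [3].

**Lemma 4.1** *Consider a random instance built from a uniformly random $z$. Suppose that for each $1\le i\le h$ there are a time $t_i$ and an event $E_i$ of probability at least $1/2$ with two properties.*

*(a) On $E_i$, at least $x_i/2$ demands arrive by time $t_i$ within distance $r_i/2$ of $p_i(z)$.*

*(b) Given $E_i$, the signs $z_1,\dots,z_i$ and everything the algorithm has seen by time $t_i$, the sign $z_{i+1}$ is uniform.*

*Then the expected cost of the algorithm is at least $h/10$.*

**Proof:** Let $I_i$ be the closed interval of radius $r_i$ about $p_i(z)$. These intervals are nested. Given $z_1,\dots,z_i$, the two possibilities for $I_{i+1}$ are disjoint. Suppose $E_i$ occurs.

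If $I_i$ contains an open facility at time $t_i$, then with conditional probability at least $1/2$ the first such facility lies in $I_i\setminus I_{i+1}$. In that case we credit its cost to index $i$. No facility is credited twice.

If $I_i$ contains no open facility, then each demand in (a) has paid at least $r_i/2$. We credit $\frac56\cdot\frac{r_i}{2}$ of this to index $i$, for a total of at least $5/24$. The radii fall by factors of at least six, so no demand is credited more than it paid.

Thus each index receives expected credit at least $\frac12\cdot\frac15$. ■

**Theorem 4.1** *For any continuous $F_1,\dots,F_n$, every randomized online algorithm has ratio at least $K/64$. This holds on the line with uniform costs, even if the algorithm knows all the distributions and all the arrival times in advance.*

**Proof:** We may assume $K\ge64$. Take a ladder of height $h=K$ with unit $\lambda$. Put $x_i=h|A_{i-1}|/(4\lambda)$ for $1\le i\le h+1$. Then $x_1\ge16$ and $x_{i+1}\ge hx_i$.

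Declare each demand in the ladder *active* independently with probability $1/(4\lambda)$. Place the active members of $A_i$ at $p_i(z)$, and place all other demands at $0$.

Let $E_i$ be the event that, by time $t_i$, at least $x_i/2$ active members of $A_i$ have arrived and no active member of a later set has. By (L1), the first count has mean at least $x_i\ge16$. By Chebyshev's inequality it falls below $x_i/2$ with probability at most $1/4$. By (L2), the second requirement fails with probability at most $1/4$.

The event $E_i$ is independent of $z$. On $E_i$, the locations seen by time $t_i$ do not depend on $z_{i+1}$. So lemma 4.1 shows that the algorithm pays at least $h/10$ in expectation.

An offline solution can open facilities at $0$ and $p_{h+1}(z)$. By (8), its expected cost is at most
$$2+\sum_{i=1}^h\frac{|A_i|}{4\lambda}\cdot3r_{i+1}=5.$$
Hence some fixed placement forces a ratio of at least $h/50$. ■

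Together with theorems 2.1 and 3.1, this shows that the optimal ratio is $\Theta(K)$ for every collection of distributions, with uniform or nonuniform costs.

## 5. Facility Location without Quantiles

Call an algorithm *blind* if it is told neither the distributions nor the quantiles. It may know $n$ and an upper bound on $K$. It may also see the identity, location and time of each arrival.

Meyerson's algorithm for uniform costs is blind. Taking $f=1$, it opens a facility at $u$ itself when $U_u\le\delta_u$, with $\delta_u$ as in section 2. We bound its ratio and then show that the bound is the best possible for a blind algorithm. In this section $\log\log n$ is understood to be at least $1$.

The algorithm makes a long step forward when it opens at a demand that was unlikely to have arrived yet. We first show that such demands make up nearly all arrivals, except during a few periods.

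Fix a set $S$ of demands and let $k^*=\lceil\log_2|S|\rceil$. For $0\le k<k^*$ choose $\tau_k$ with $F_S(\tau_k)=2^k$, and put $\tau_{k^*}=\infty$. Let $\eta=2^{-8}$ and $H=K+1$. Call $k<k^*$ *$g$-dense* if the demands of $S$ with $F_j(\tau_k)\ge2^{-g}$ contribute at least $\eta2^k$ to $F_S(\tau_k)$.

**Lemma 5.1** *Let $g$ be an integer with $2^g\ge\max(2H,2/\eta)$. Then the $g$-dense indices can be covered by $H$ intervals of $3gH$ consecutive integers.*

**Proof:** Let $D=3gH$. If the claim fails, there are $g$-dense indices $k_1,\dots,k_H$ with $k_1\ge D$ and $k_{i+1}\ge k_i+D$. Put $t_i=\tau_{k_i}$ and $x_i=4^{gi}$. Our assumption on $g$ gives $\eta2^D/2\ge2Hx_H$.

Call $j\in S$ *eligible* at step $i$ if $F_j(t_i)\ge2^{-g}$ and, when $i>1$, also $F_j(t_{i-1})\le F_j(t_i)/(2Hx_H)$. The demands violating the second condition contribute at most $2Hx_H2^{k_{i-1}}\le\eta2^{k_i}/2$ to $F_S(t_i)$. So the eligible demands contribute at least $\eta2^{k_i}/2\ge2x_i$.

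We choose disjoint sets $A_i$ in order, maintaining $|A_i|\le x_{i+1}/H$. Before step $i$, at most $x_i$ demands have been used. We add unused eligible demands to $A_i$ until $F_{A_i}(t_i)\ge x_i$. At that point $F_{A_i}(t_i)\le2x_i$. It follows that $|A_i|\le2^{g+1}x_i\le x_{i+1}/H$, and that $F_{A_i}(t_{i-1})\le1/H$ when $i>1$.

These sets form a ladder of height $H>K$ with unit $1$, a contradiction. ■

**Theorem 5.1** *For uniform facility costs, Meyerson's algorithm is $O(K^2\log\log n)$-competitive.*

**Proof:** Let $S$ be an optimal cluster with center $c$, and let $C=\sum_{j\in S}d_j^*$. Let $\rho_u$ be the smaller of $1$ and the distance from $c$ to the nearest open facility just before $u$ arrives. This quantity never increases with time, and $|\delta_u-\rho_u|\le d_u^*$. Put $I=\sum_{u\in S}\rho_u$. The expected cost of $S$ is at most $2E[I]+2C$.

Say that $u\in S$ *advances* if $d_u^*\le\rho_u/2$ and $u$ opens a facility. Let $X$ be the number of advances. When $d_u^*\le\rho_u/2$ we have $\rho_u/2\le\delta_u\le2\rho_u$. Therefore
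$$E[I]\le2C+2E[X].\tag{9}$$

Epoch $k$ is the interval $(\tau_{k-1},\tau_k]$, where $\tau_{-1}=-\infty$. Let $g^\circ$ be the least power of two to which lemma 5.1 applies, so $2^{g^\circ/4}=O(K)$. For $k<k^*$, let $g_k\ge g^\circ$ be the least power of two for which $k$ is $g_k$-dense. Put $g_{k^*}=g^\circ$.

Every index below $k^*$ is $g$-dense once $2^g\ge2n$, so the $g_k$ take $O(\log\log n)$ values. By lemma 5.1, we can partition the epochs into $O(K^2\log\log n)$ *blocks*, such that the epochs of a block share one value $g$ and lie among $g/4$ consecutive integers. The last epoch gets its own block.

Call $j$ *common* in epoch $k$ if $g_k>g^\circ$ and $F_j(\tau_k)\ge2^{-g_k/2}$. By the minimality of $g_k$, the expected number of common arrivals in epoch $k$ is less than $\eta2^k$. Call epoch $k\ge2$ *regular* if it has at most $2\eta2^k$ common arrivals and epoch $k-1$ has at least $2^{k-3}$ arrivals from $S$. We divide the advances into four kinds.

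First, consider advances in epochs that are not regular. For $k\ge2$, epoch $k-1$ has $2^{k-2}$ expected arrivals. Chernoff bounds show that epoch $k$ fails to be regular with probability $O(e^{-\Omega(2^k)})$. Its number of arrivals has second moment $O(4^k)$. By the Cauchy–Schwarz inequality, all such epochs together, including epochs $0$ and $1$, hold $O(1)$ arrivals in expectation.

Second, consider advances by common demands in a regular epoch $k$. Condition on all arrival times. Let $I_{k-1}$ be the part of $I$ from epoch $k-1$. Each $u$ in epoch $k$ has $\rho_u\le I_{k-1}/2^{k-3}$, and given the past it advances with probability at most $2\rho_u$. Over the common arrivals these bounds sum to at most $32\eta I_{k-1}=I_{k-1}/8$. So this kind contributes at most $E[I]/8$ to $E[X]$.

Third, consider advances $u$ in a regular epoch $k$ with $\rho_u>128\cdot2^{-k}$. Every advance $u$ lowers $\rho$ by at least $\rho_u/2$. Thus each $\rho_v$ is at least the sum of $\rho_u/2$ over the later advances $u$. An advance of this kind has at least $2^{k-3}$ predecessors in $S$, so it accounts for at least $8$ in $I$. There are therefore at most $I/8$ of them.

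Every remaining advance $j$, in epoch $k$ say, is not common and has $U_j\le256\cdot2^{-k}$. We count the first one in each block separately. If $j$ is the first and $u$ is a later one, then $U_u\le2\rho_u\le2d_j^*$. At most $2^{k+g_k/4}$ demands of $S$ are expected by the end of the block. By independence, the expected number of such pairs $(j,u)$ is at most
$$512\sum_{j\in S}d_j^*\sum_{k:\ j\text{ not common in }k}\Pr[j\text{ arrives in epoch }k]\;2^{g_k/4}.$$
If $g_k>g^\circ$ and a demand $j$ that is not common arrives in epoch $k$, then $2^{g_k/4}\le V_j^{-1/2}$. So the inner sum is at most $2^{g^\circ/4}+E[V_j^{-1/2}]=O(K)$.

Altogether, $E[X]\le E[I]/4+O(K^2\log\log n)+O(K)C$. By (9), $E[I]=O(K^2\log\log n+KC)$. The optimum pays $1+C$ for this cluster. ■

For the lower bound we need distributions that have short ladders but reveal little. Fix an integer $m\ge2$ and put $\alpha=1/m^2$. For $b\in(0,1]$, a demand of *type* $b$ arrives uniformly in $[0,b]$ with probability $b^\alpha$, and otherwise uniformly in $[1,2]$.

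**Lemma 5.2** *Any collection of demands of these types has $K\le2m+1$.*

**Proof:** Suppose there is a ladder of height $h\ge2m+2$. Each $F_j$ is $1$-Lipschitz on $[1,\infty)$ and satisfies $F_j(t)\ge t-1$ on $[1,2]$. Since $|A_h|>\lambda$, condition (L2) gives $(t_{h-1}-1)|A_h|\le\lambda$. If $t_{h-2}\ge1$, then
$$F_{A_{h-1}}(t_{h-1})\le\lambda+|A_{h-1}|(t_{h-1}-1)\le2\lambda,$$
contrary to (L1). So $0<t_1<\dots<t_{2m}<1$. Write $y_i=\ln(1/t_i)>0$ for $i\le2m$.

On $[0,1]$, each $F_j$ is concave, vanishes at $0$, and is at most $t^\alpha$. The last property and (L1) give $|A_i|t_i^\alpha\ge|A_{i-1}|$. Hence $|A_i|\ge\lambda e^{\alpha(y_1+\dots+y_i)}$.

By (L1), concavity and (L2), we have $|A_i|\le F_{A_{i+1}}(t_{i+1})\le\lambda t_{i+1}/t_i$ for $i<2m$. So for $m\le i<2m$,
$$y_i-y_{i+1}\ge\alpha(y_1+\dots+y_i)\ge\alpha my_m.$$
Summing gives $y_m-y_{2m}\ge y_m$, which contradicts $y_{2m}>0$. ■

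**Theorem 5.2** *Let $n$ be sufficiently large and let $5\le K_0\le(\ln n)^{1/3}$. For every randomized blind algorithm there is an instance on the line, with uniform costs, $n$ demands and $K\le K_0$, on which its ratio is $\Omega(K_0^2\log\log n)$.*

**Proof:** Take $m=\lfloor(K_0-1)/2\rfloor$ and $h=\lfloor(\ln\ln n)/(40\alpha)\rfloor$. For $0\le l\le h+1$, put $b_l=(32/n)^{(1-2\alpha)^l}$. We have $(1-2\alpha)^h\ge e^{-4\alpha h}\ge(\ln n)^{-1/10}$ and $\alpha\ge(\ln n)^{-2/3}$. So for large $n$ we have $h\ge6$ and
$$b_{l+1}/b_l^{1-\alpha}=b_l^{-\alpha}\ge e^{(\ln n)^{1/5}}\ge2h\qquad(0\le l\le h).\tag{10}$$

Choose $z\in\{-1,1\}^{h+1}$ uniformly. The *level* $\ell(s)$ of a sign vector $s$ is the length of its longest common prefix with $z$. The sum $M=\sum_sb_{\ell(s)}^{1-\alpha}$ is at most $2^{h+1}$ and does not depend on $z$. Put $x_i=n2^{h+1-i}b_i/M$. Then $x_1\ge16$, and (10) gives $x_{i+1}\ge hx_i$.

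Each demand independently picks a vector $s$ with probability $b_{\ell(s)}^{1-\alpha}/M$. It is placed at $p_{h+1}(s)$ and given type $b_{\ell(s)}$. By lemma 5.2, every outcome has $K\le K_0$.

Given $z$, the joint density of a demand's vector $s$ and its arrival time $t\in[0,1)$ is $1/M$ if $t\le b_{\ell(s)}$, and $0$ otherwise. For $t\le b_i$, this depends on $z$ only through $z_1,\dots,z_i$. The same is therefore true of the law of the whole history up to time $t_i=b_i$.

The number of demands of level at least $i$ that arrive by $b_i$ is binomial with mean $x_i$. Let $E_i$ be the event that this number is at least $x_i/2$. It has probability at least $1/2$, and it is determined by the history and $z_1,\dots,z_i$. By (8), lemma 4.1 applies, and the algorithm pays at least $h/10$ in expectation.

The offline solution opens one facility, at $p_{h+1}(z)$. By (10), the expected number of demands of level $l\le h$ is at most $n2^{h+1-l}b_l^{1-\alpha}/M\le x_{l+1}/h$. By (8), each pays at most $6r_{l+1}$. The expected optimum is thus at most $1+6(h+1)/h\le8$. Some outcome of the types and locations forces a ratio of at least $h/80$. ■

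## 6. Particular Arrival Models

When quantiles are available, finding the optimal ratio in a model now reduces to finding its tallest ladder. The first two parts of the next theorem recover the known bounds for random and adversarial order. For a fixed order, the quantiles are simply independent random numbers, which the algorithm can draw itself.

**Theorem 6.1** *The parameter $K$ satisfies the following bounds.*

*(a) If $F_j(t)\le\beta F_l(t)$ for all $j$, $l$ and $t$, then $K^K\le\beta$. In particular, identical distributions have $K=1$.*

*(b) Always $K^K\le n$. Distributions on disjoint intervals have $K=\Theta(\log n/\log\log n)$.*

*(c) For exponential arrival times with rates in $[1,\beta]$, the largest value of $K$ over all $n$ and all such rates is $\Theta(\sqrt{\log\beta/\log\log\beta})$ as $\beta\to\infty$.*

*(d) For Gaussian arrival times with means in $[0,1]$ and deviation $\sigma$, the largest value of $K$ over all $n$ and all such means is $\Theta(\sigma^{-2/3}\log^{-1/3}(1/\sigma))$ as $\sigma\to0$.*

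**Proof:** We start with the lower bounds. Take $\lambda=1$ and sets of sizes $|A_i|=(2h)^i$, with total size $N\le2(2h)^h$. They form a ladder if, by time $t_i$, each member of $A_i$ arrives with probability at least $1/2$ and each member of a later set with probability at most $1/N$.

For (b), this can be arranged whenever $n\ge N$. For (c), give $A_i$ the rate $N^{h-i}$ and let $t_i=N^{i-h}$. The logarithm of the largest rate is $O(h^2\log h)$. For (d), let both $t_i$ and the mean of $A_i$ be $(i-1)\sigma\sqrt{2\ln N}$. The largest mean is $O(\sigma h^{3/2}\sqrt{\log h})$. Solving for $h$ gives the stated lower bounds.

For the upper bounds, take any ladder of height $h$. We have $n\ge|A_h|\ge h^h$, which proves (b).

In (a), suppose $h\ge2$. The average of $F_j(t_1)$ over $A_1$ is at least $h\lambda/|A_1|$. Hence
$$\lambda\ge F_{A_h}(t_1)\ge\frac{|A_h|\,h\lambda}{\beta|A_1|}\ge\frac{h^h\lambda}{\beta}.$$

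In (c), suppose $h\ge3$. The $F_j$ are concave on $[0,\infty)$ and vanish at $0$, so $t_{i+1}/t_i\ge h|A_i|/\lambda\ge h^{i+1}$. Also $|A_1|\beta t_1\ge h\lambda$, and therefore $t_2\ge h^2/\beta$. Condition (L2) gives $1-e^{-t_{h-1}}\le\lambda/|A_h|$, so $t_{h-1}\le1$. It follows that $h^{2+3+\dots+(h-1)}\le\beta$.

In (d), rescale time so that the deviation is $1$ and the means lie in $[0,W]$, where $W=1/\sigma$. We may assume $h$ exceeds a large constant. Let $\Phi$ be the standard normal distribution function, and define $\gamma$ by $\Phi(-\gamma(L))=e^{-L}$. Then $\gamma$ is increasing and $\gamma(L)\sim\sqrt{2L}$.

Put $L_i=\ln(|A_i|/\lambda)\ge i\ln h$ and $D_i=L_i-L_{i-1}$. Let $G_i$ be the average of $F_j$ over $A_i$. The ladder conditions give $G_i(t_i)\ge e^{-D_i}$, and $G_i(t_{i-1})\le e^{-L_i}$ for $i\ge2$. Since $\Phi(t-W)\le G_i(t)\le\Phi(t)$,
$$t_i\ge-\gamma(D_i),\qquad t_{h-1}\le W-\gamma(L_h).$$
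Thus $t_{h-1}-t_1\le W$. One of $D_1,D_2$ is at most $L_h/2$, so also $\gamma(L_h)-\gamma(L_h/2)\le W$, and $L_h=O(W^2)$. Consequently only $O(\log W)$ indices have $D_i>L_i/2$.

For $s\ge0$, the map $x\mapsto\Phi(\Phi^{-1}(x)+s)$ is concave. Jensen's inequality then gives $G_i(t+s)\le\Phi(\Phi^{-1}(G_i(t))+s)$, so
$$t_i-t_{i-1}\ge\gamma(L_i)-\gamma(D_i).$$
The right side is $\Omega(\sqrt{h\log h})$ whenever $h/2\le i<h$ and $D_i\le L_i/2$. These gaps sum to at most $W$. So either $h=O(\log W)$ or $h^{3/2}\sqrt{\log h}=O(W)$, and both cases give the stated bound. ■
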